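\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem \ref{thm:main}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Dec}{\Omega_{\mathrm{DM}}}
\newcommand{\define}[1]{\textbf{#1}}

\begin{document}

\title{A Short Proof of the Paradox in\\ Fair Computer-Aided Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier may treat all groups of people alike and still give the person who uses it an incentive to discriminate. Morgan and Pass proved that this incentive can be avoided only in ``trivial'' classification contexts, where the classes fall into perfectly distinguishable blocks and the groups have nearly equal base rates within each block.

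We give a short, self-contained proof of their full characterization. Its only lemma asks the decision-maker to bet on one of two classes, and adds the two inequalities that result. The argument improves the constants in both directions of the theorem, and in the impossibility direction its bound is optimal for every number of classes.
\end{abstract}

\section{Introduction}

Judges, lenders and doctors often consult an algorithm before making a decision. Whether the decision is fair then depends on two parties: the \emph{classifier}, which produces a score, and the \emph{decision-maker} (DM), who acts on it. The controversy over the COMPAS recidivism scores \cite{compas} concerned the first party. Morgan and Pass \cite{mp} asked when both can be fair at once.

In their model, a random individual has a \define{class} (say, whether they will reoffend), a \define{group} (say, their race) and some \define{observable features}. The joint distribution of these is specified by a \define{classification context}. The classifier turns the features into an \define{outcome}. The DM sees the outcome and the group, and takes an action whose value depends on the class. Each party has its own fairness requirement.

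\paragraph{The Classifier: Fair Treatment.}
A classifier satisfies \define{$\epsilon$-fair treatment} if, among individuals of any one class, the probability of each outcome varies across groups by a factor of at most $e^\epsilon$. At $\epsilon=0$ this is the \emph{equalized odds} condition of Hardt et al.\ \cite{hardt}.

\paragraph{The Decision-Maker: Rational Fairness.}
A classifier satisfies \define{$\delta$-rational fairness} if every DM can afford to disregard the group. That is, for every utility function, some group-blind strategy earns at least an $e^{-\delta}$ fraction of the best possible expected utility, whichever group and outcome the DM observes.

\subsection{The Main Theorem}

\paragraph{Two classes (warm-up).}
With two classes, there are two easy ways to meet both requirements. If the features determine the class, the classifier can announce it. If the \emph{base rates} (the frequencies of the classes) are nearly the same in all groups, the classifier can output a constant.

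\paragraph{The general case.}
With more classes, the two ways can be combined. A context is \define{$\epsilon$-trivial} if its classes can be split into blocks so that the features determine the block, and the base rates conditioned on any block agree across groups up to a factor of $e^\epsilon$. The theorem of Morgan and Pass says that there are essentially no other possibilities.

\begin{theorem}[Morgan and Pass \cite{mp}]\label{thm:mp}
Let $\cP$ be a context with $k$ classes, and let $\epsilon\ge0$.
\begin{enumerate}
\item[(1)] If $\cP$ is $\epsilon$-trivial, then it admits a classifier with $0$-fair treatment and $2\epsilon$-rational fairness.
\item[(2)] If $\epsilon\le3/2$ and $\cP$ admits a classifier with $\epsilon$-fair treatment and $\epsilon/5$-rational fairness, then $\cP$ is $4(k-1)\epsilon$-trivial.
\end{enumerate}
\end{theorem}

Our contribution is a simpler proof of this theorem. At no extra cost it gives the following sharper statement, from which Theorem~\ref{thm:mp} follows by a one-line estimate (Section~\ref{sec:conclude}).

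\begin{theorem}\label{thm:main}
Let $\cP$ be a context with $k$ classes, let $\epsilon\ge0$ and $0\le\delta<\ln2$, and put $\lambda=2\epsilon-2\ln(2e^{-\delta}-1)$.
\begin{enumerate}
\item[(1)] If $\cP$ is $\epsilon$-trivial, then it admits a classifier with $0$-fair treatment and $\epsilon$-rational fairness.
\item[(2)] If $\cP$ admits a classifier with $\epsilon$-fair treatment and $\delta$-rational fairness, then $\cP$ is $(k-1)\lambda$-trivial.
\end{enumerate}
\end{theorem}

For small $\delta$ we have $\lambda=2\epsilon+4\delta+O(\delta^2)$. Appendix~\ref{sec:tight}, which is not needed for either theorem, shows that the bound $(k-1)\lambda$ cannot be lowered for any choice of $k$, $\epsilon$ and $\delta$.

\subsection{Related Work}

The only earlier proof of Theorem~\ref{thm:mp} that we know of is the original one \cite{mp}. It goes through a third fairness notion, approximate \emph{predictive parity}, which it relates to rational fairness in both directions. It then proves a dichotomy: under fair treatment and predictive parity, either all base rates are close or the classifier perfectly recognizes some proper subset of the classes. The blocks are built by applying the dichotomy recursively, which requires showing that its hypotheses survive conditioning on a block. In all, the argument uses eight auxiliary statements.

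Our proof needs neither predictive parity, nor the dichotomy, nor the recursion. It does retain three ideas from \cite{mp}: the classifier that announces the block, the use of a two-action game with stakes set by a geometric mean, and the propagation of base-rate ratios along paths of confusable classes. The main new ingredient is the choice of game.

The conflict between equal error rates and equal predictive value was identified, for two classes, by Kleinberg et al.\ \cite{kleinberg} and by Chouldechova \cite{chouldechova}. The factorization of an odds ratio in \eqref{eq:odds} below is a form of Chouldechova's identity, which is also used in \cite{mp}. Smola and Smola \cite{smola} recently gave short proofs of such two-class incompatibilities, along with versions that allow additive error. These results concern statistical criteria rather than rational fairness.

Finally, passing to the connected components of a support graph is a classical device, going back at least to G\'acs and K\"orner \cite{gk}. It explains what remains of the \emph{intersection property} of conditional independence when some probabilities vanish; see Fink \cite{fink}, Peters \cite{peters} and Boege \cite{boege}. The last step of our proof can be read as an approximate version of that argument. None of these results is invoked in the proof.

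\subsection{Proof Outline}

For part (1), the classifier announces the block, and the DM best-responds to the pointwise minimum of the groups' class distributions on that block. Part (2) has two steps.

\paragraph{Betting on two classes.}
Take two groups $X,Y$ and an outcome that can arise from either of two classes $c,d$. We let the DM bet on $c$ or on $d$. With suitable prizes, the expected utilities at this outcome are, up to a positive factor in each row,
\[
\begin{array}{c|cc}
 & \text{bet on }c & \text{bet on }d\\ \hline
\text{group }X & 1 & t\\
\text{group }Y & t & 1
\end{array}
\]
where $t^2$ is the ratio between the two groups' posterior odds of $d$ against $c$. Both columns sum to $1+t$, so a group-blind DM earns at most $(1+t)/2$ in one of the rows, however they randomize. Rational fairness thus bounds $t$ from below. By fair treatment, $t^2$ is within a factor of $e^{2\epsilon}$ of the same ratio for the \emph{prior} odds, which is the quantity we want to control.

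The game in \cite{mp} instead sets a bet on one class against a sure payment. It therefore constrains a single posterior probability, whose normalizing constant has to be cancelled afterwards. Comparing two bets removes that constant at the outset.

\paragraph{Finding the blocks.}
Join two classes if they contain individuals with identical features, and take the connected components as blocks. The features then determine the block by construction. Within a block, we multiply the bounds from the first step along a path and sum over the classes.

\section{Preliminaries and Definitions}

The definitions in this section and the next are those of \cite{mp}.

\subsection{Notation}

A probability conditioned on an event of probability zero is taken to be $0$. Two numbers $x,y\ge0$ are \define{$\epsilon$-close} if $x\le e^\epsilon y$ and $y\le e^\epsilon x$; in the language of \cite{mp}, their multiplicative distance is at most $\epsilon$. In particular, a number that is $\epsilon$-close to a positive number is positive.

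\subsection{Classification Context}

\begin{definition}
A \define{classification context} $\cP=(\cD,f,g,O)$ consists of a distribution $\cD$ with finite support $\Sigma$, whose elements are called \define{individuals}, together with surjections $f:\Sigma\to\Psi$ and $g:\Sigma\to\cG$ and a map $O:\Sigma\to\{0,1\}^*$. These give an individual's \define{class}, \define{group} and \define{features}, respectively.
\end{definition}

A \define{classifier} $\cC$ is an algorithm that maps features to an \define{outcome} in $\{0,1\}^*$, possibly using its own random coins. For a group $X$, let $\bsigma_X$ be a sample from $\cD$ conditioned on belonging to $X$. We write
\[
\alpha_X(c)=\Pr[f(\bsigma_X)=c],\qquad
q_X(o\mid c)=\Pr[\cC(O(\bsigma_X))=o\mid f(\bsigma_X)=c],
\]
and $\alpha_X(c\mid B)=\Pr[f(\bsigma_X)=c\mid f(\bsigma_X)\in B]$ for $B\subseteq\Psi$.

\subsection{Fair Treatment}

\begin{definition}
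A classifier satisfies \define{$\epsilon$-fair treatment} if $q_X(o\mid c)$ and $q_Y(o\mid c)$ are $\epsilon$-close for all groups $X,Y$, classes $c$ and outcomes $o$.
\end{definition}

\subsection{Rational Fairness}

A \define{game} is given by a finite set of actions $\Dec$ and a utility function $u:\Psi\times\Dec\to[0,1]$. An individual $\sigma$ is drawn from $\cD$. The DM learns the \define{type} $(g(\sigma),\cC(O(\sigma)))$, picks an action $a$, and receives $u(f(\sigma),a)$.

A \define{strategy} is a possibly random map from types to actions. It is \define{fair} if the distribution of its action at type $(X,o)$ does not depend on $X$. It is \define{$\delta$-optimal} if, conditioned on any type of positive probability, its expected utility is at least $e^{-\delta}$ times that of every action (equivalently, of every other strategy).

\begin{definition}
A classifier satisfies \define{$\delta$-rational fairness} if every game has a fair $\delta$-optimal strategy.
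\end{definition}

\section{Characterizing Fair Classifiers}

\begin{definition}\label{def:trivial}
A context is \define{$\epsilon$-trivial} if $\Psi$ has a partition into \define{blocks} such that:
\begin{enumerate}
\item[(a)] for every block $B$, class $c\in B$ and groups $X,Y$, the numbers $\alpha_X(c\mid B)$ and $\alpha_Y(c\mid B)$ are $\epsilon$-close;
\item[(b)] individuals whose classes lie in different blocks have different features.
\end{enumerate}
\end{definition}

\begin{restated}[restated]
Let $\cP$ be a context with $k$ classes, let $\epsilon\ge0$ and $0\le\delta<\ln2$, and define $\lambda\ge0$ by
\[
e^\lambda=\frac{e^{2\epsilon}}{(2e^{-\delta}-1)^2}.
\]
\begin{enumerate}
\item[(1)] If $\cP$ is $\epsilon$-trivial, then it admits a classifier with $0$-fair treatment and $\epsilon$-rational fairness.
\item[(2)] If $\cP$ admits a classifier with $\epsilon$-fair treatment and $\delta$-rational fairness, then $\cP$ is $(k-1)\lambda$-trivial.
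\end{enumerate}
\end{restated}

As in \cite{mp}, the proof of part (2) uses rational fairness only for games with two actions.

\section{Proof of Theorems \ref{thm:mp} and \ref{thm:main}}

\subsection{Proof of Theorem \ref{thm:main} (1)}

Let $\cC$ output the block containing the individual's class; by (b), this is a function of the features. Each class $c$ occurs in some group, and hence, by (a), in every group. So $q_X(\cdot\mid c)$ is the point mass on the block of $c$ for every group $X$, which gives $0$-fair treatment.

Now fix a game. For each block $B$ and each $c\in B$, let $\beta(c)=\min_X\alpha_X(c\mid B)$. By (a), we have $\beta(c)\le\alpha_X(c\mid B)\le e^\epsilon\beta(c)$ for every $X$. On outcome $B$, let the DM play an action $a_B$ that maximizes $\sum_{c\in B}\beta(c)u(c,a)$ over $a$. This strategy is fair. It is also $\epsilon$-optimal: since $u\ge0$, every type $(X,B)$ and action $a$ satisfy
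\[
\sum_{c\in B}\alpha_X(c\mid B)u(c,a_B)
\ge\sum_{c\in B}\beta(c)u(c,a_B)
\ge\sum_{c\in B}\beta(c)u(c,a)
\ge e^{-\epsilon}\sum_{c\in B}\alpha_X(c\mid B)u(c,a).
\]
This proves part (1). \qed

\subsection{Betting on Two Classes}

In this subsection and the next, $\cC$ is a classifier with $\epsilon$-fair treatment and $\delta$-rational fairness.

Suppose some individual of class $c$ receives outcome $o$ with positive probability. Then $q_X(o\mid c)>0$ for that individual's group $X$, and so for every group $X$ by fair treatment. Every class has such an outcome, so our convention on null events implies that all base rates $\alpha_X(c)$ are positive.

Call two distinct classes \define{adjacent} if an individual of one has the same features as an individual of the other.

\begin{lemma}\label{lem:bet}
For all adjacent classes $c,d$ and all groups $X,Y$,
\[
\frac{\alpha_X(c)}{\alpha_Y(c)}\le e^\lambda\,\frac{\alpha_X(d)}{\alpha_Y(d)}.
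\]
\end{lemma}

\begin{proof}
Let $o$ be an outcome that $\cC$ produces with positive probability on features shared by $c$ and $d$. For $j\in\{c,d\}$, let
\[
x_j=\alpha_X(j)\,q_X(o\mid j)\qquad\text{and}\qquad y_j=\alpha_Y(j)\,q_Y(o\mid j)
\]
be the probabilities, within $X$ and within $Y$, of having class $j$ and outcome $o$. By the observation above, all four numbers lie in $(0,1]$. Put $t=\sqrt{x_dy_c/(x_cy_d)}$.

Consider the game with two actions in which \emph{betting on $c$} pays $\sqrt{x_dy_d}$ if the class is $c$, \emph{betting on $d$} pays $\sqrt{x_cy_c}$ if the class is $d$, and all other payoffs are $0$. The conditional expected utilities of the two bets are in the ratio
\begin{align*}
x_c\sqrt{x_dy_d}\;:\;x_d\sqrt{x_cy_c}\;&=\;1:t\qquad\text{at type }(X,o),\\
y_c\sqrt{x_dy_d}\;:\;y_d\sqrt{x_cy_c}\;&=\;t:1\qquad\text{at type }(Y,o).
\end{align*}
A fair $\delta$-optimal strategy bets on $c$ with the same probability $p$ at both types. Comparing it with the bet on $c$ at $(X,o)$, and with the bet on $d$ at $(Y,o)$, we get
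\[
p+(1-p)t\ge e^{-\delta}\qquad\text{and}\qquad pt+(1-p)\ge e^{-\delta}.
\]
Adding these gives $t\ge2e^{-\delta}-1>0$. Therefore
\begin{equation}\label{eq:odds}
\frac{\alpha_X(c)/\alpha_Y(c)}{\alpha_X(d)/\alpha_Y(d)}
=\frac1{t^2}\cdot\frac{q_Y(o\mid c)}{q_X(o\mid c)}\cdot\frac{q_X(o\mid d)}{q_Y(o\mid d)}
\le\frac{e^{2\epsilon}}{(2e^{-\delta}-1)^2}=e^\lambda,
\end{equation}
where the first equality is the definition of $t$ and the inequality uses fair treatment.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (2)}

Take as blocks the connected components of the adjacency graph on $\Psi$. Condition (b) of Definition~\ref{def:trivial} holds by the definition of adjacency.

For (a), fix a block $B$, a class $c\in B$ and groups $X,Y$. Every $d\in B$ is joined to $c$ by a path with at most $k-1$ edges. Applying Lemma~\ref{lem:bet} along this path gives
\[
\alpha_X(c)\,\alpha_Y(d)\le e^{(k-1)\lambda}\,\alpha_Y(c)\,\alpha_X(d).
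\]
Sum over $d\in B$, and divide by $\bigl(\sum_{d\in B}\alpha_X(d)\bigr)\bigl(\sum_{d\in B}\alpha_Y(d)\bigr)$, to obtain
\[
\alpha_X(c\mid B)\le e^{(k-1)\lambda}\,\alpha_Y(c\mid B).
\]
The same holds with $X$ and $Y$ exchanged, so $\cP$ is $(k-1)\lambda$-trivial. \qed

\subsection{Concluding the Proof of Theorem \ref{thm:mp}}\label{sec:conclude}

Part (1) follows from Theorem~\ref{thm:main}~(1), since an $\epsilon$-optimal strategy is also $2\epsilon$-optimal. For part (2), apply Theorem~\ref{thm:main}~(2) with $\delta=\epsilon/5\le0.3<\ln2$. Using $e^z\ge1+z$ twice and then $\epsilon\le3/2$, we have
\[
e^\epsilon\,(2e^{-\epsilon/5}-1)\ge(1+\epsilon)\Bigl(1-\frac{2\epsilon}5\Bigr)=1+\frac{\epsilon(3-2\epsilon)}5\ge1.
\]
Hence $\lambda\le4\epsilon$, and $\cP$ is $4(k-1)\epsilon$-trivial. \qed

\appendix

\section{On the Tightness of the Bound}\label{sec:tight}

We show here that nothing is lost in the proof of Theorem~\ref{thm:main}~(2).

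\begin{proposition}
Let $k\ge2$, let $\epsilon,\delta,\lambda$ be as in Theorem~\ref{thm:main}, and let $0\le\gamma<(k-1)\lambda$. Some context with $k$ classes and two groups admits a classifier with $\epsilon$-fair treatment and $\delta$-rational fairness, but is not $\gamma$-trivial.
\end{proposition}

\begin{proof}
Take classes $1,\dots,k$ and two equally likely groups $X,Y$. For a small $\eta>0$, let $\alpha_X(c)$ be proportional to $\eta^ce^{\lambda c}$, and let $\alpha_Y(c)$ be proportional to $\eta^c$. The features of an individual encode a set of one or two classes. For an individual of class $c$, the two-element sets have the probabilities
\[
\begin{array}{c|cc}
 & \{c-1,c\}\ \ (\text{if }c>1) & \{c,c+1\}\ \ (\text{if }c<k)\\ \hline
\text{group }X & e^{-\epsilon}/2 & 1/2\\
\text{group }Y & 1/2 & e^{-\epsilon}/2
\end{array}
\]
and the remaining probability goes to $\{c\}$. The classifier outputs the features.

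\paragraph{The context is not $\gamma$-trivial.}
Consecutive classes are adjacent, so only the partition with a single block satisfies (b). As $\eta\to0$, the ratio $\alpha_X(k)/\alpha_Y(k)$ tends to $e^{(k-1)\lambda}>e^\gamma$. Thus (a) fails once $\eta$ is small enough.

\paragraph{Fair treatment.}
For two-element outcomes, this can be read from the table. Given class $c$, the outcome $\{c\}$ has the same probability in both groups unless $c\in\{1,k\}$. In that case the two probabilities are $1-e^{-\epsilon}/2$ and $1/2$, whose ratio $2-e^{-\epsilon}$ lies in $[1,e^\epsilon]$.

\paragraph{Rational fairness.}
Fix a game. We choose a fair strategy one outcome at a time. The outcome $\{c\}$ reveals the class, so one action is optimal there for both groups.

Consider $o=\{c,c+1\}$, and put $\tau=2e^{-\delta}-1$. Given $o$, the odds of $c+1$ against $c$ in group $X$ are $e^{\lambda-2\epsilon}=\tau^{-2}$ times those in group $Y$. Let $U_X(a)$ and $U_Y(a)$ be the expected utilities of action $a$ at types $(X,o)$ and $(Y,o)$. Discard the actions that pay $0$ on both classes; if none remain, any action is optimal. For each remaining $a$, the ratio $U_X(a)/U_Y(a)$ is a weighted average of the two numbers
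\[
\frac{\Pr[\text{class }j\mid\text{type }(X,o)]}{\Pr[\text{class }j\mid\text{type }(Y,o)]},\qquad j\in\{c,c+1\},
\]
and so it varies with $a$ by a factor of at most $\tau^{-2}$. This remains true after we rescale $U_X$ and $U_Y$ so that each has maximum $1$.

Let $a_X$ and $a_Y$ attain these maxima. Comparing the ratio at $a_X$ and at $a_Y$ gives $U_X(a_Y)U_Y(a_X)\ge\tau^2$. By the AM--GM inequality, the losses $\ell_X=1-U_X(a_Y)$ and $\ell_Y=1-U_Y(a_X)$ therefore satisfy $\ell_X+\ell_Y\le2(1-\tau)$. If both losses are $0$, play $a_X$. Otherwise, play $a_X$ and $a_Y$ with probabilities proportional to $\ell_X$ and $\ell_Y$, respectively. At either type, the expected utility then falls short of $1$ by
\[
\frac{\ell_X\ell_Y}{\ell_X+\ell_Y}\le\frac{\ell_X+\ell_Y}4\le\frac{1-\tau}2=1-e^{-\delta}.
\]
The resulting strategy is fair and $\delta$-optimal.
\end{proof}

\end{document}
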